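# Performance Analysis of Tracking Algorithms for Autoregressions Without a Stability Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider a Gaussian autoregression whose coefficients perform a nondegenerate Gaussian random walk with steps of size γ. Such coefficients leave the stability region, so the usual boundedness and mixing conditions of tracking theory fail. We prove that the correctly tuned Kalman filter nevertheless has mean square error O(γ), wherever the characteristic roots are. This holds after a transient of 1/γ samples and over any horizon of order γ⁻². We also compute the limit of its covariance matrix divided by γ, at each fixed point of this time scale. The limit shows hysteresis: the classical formula applies when the signal has recovered from earlier unstable excursions, and a reduced Riccati equation applies otherwise. For orders two and higher, LMS, normalized LMS and forgetting factor RLS attain no error bound O(γ^ε), ε > 0, on these horizons, however their adaptation constant is chosen.**

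## I. Introduction

A standard model for a signal with slowly changing dynamics is the autoregression

$$y_k=\varphi_k^\tau\theta_k+v_k,\qquad \varphi_k=(y_{k-1},\dots,y_{k-d})^\tau \tag{1}$$

with random walk coefficients

$$\theta_k=\theta_{k-1}+\gamma w_k. \tag{2}$$

Here $v_k$ and $w_k$ are white noises with covariances $R$ and $Q$, and $\gamma$ is small. The model is used for time-varying spectra [8] and, in vector form, in macroeconomics [9], [10]. The question is how accurately $\theta_k$ can be followed from the observations.

Guo and Ljung [1] answered this question for regressors that are bounded, $\phi$-mixing and persistently exciting. They showed that a simple deterministic equation describes the error covariance of the least mean squares (LMS), recursive least squares (RLS) and Kalman filter (KF) algorithms. Suitably tuned, all three have mean square error of order $\gamma$. For stationary regressors, the KF covariance is close to $\gamma\Pi$, where

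$$\Pi S\Pi=Q,\qquad S=E[\varphi_k\varphi_k^\tau]/R. \tag{3}$$

Model (1), (2) lies outside that theory. Its regressors are generated by the parameter being tracked, and a random walk leaves the stability region after about $\gamma^{-2}$ samples. The signal then grows exponentially. Normalization does not restore the theory, because the normalized regressors collapse toward a subspace of dimension one or two. When this subspace is proper, the conditional excitation conditions of [2]–[4] cannot hold uniformly in $\gamma$.

Work on time-varying autoregressions usually avoids the difficulty by keeping the roots inside the unit circle [5]–[7], [9]. For *constant* coefficients, Lai and Wei [11] proved that least squares is consistent with no assumption on the roots. Berkes, Horváth and Ling [12] treated explosive first-order models with independent random coefficients. We know of no corresponding result for tracking.

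*Example 1.1—A Preview:* The calculations in this example are heuristic. Their conclusions are contained in Theorem 3.2. Let $d=1$ and $Q=R=1$. The KF variance obeys

$$P_{k+1}=\frac{P_k}{1+P_ky_{k-1}^2}+\gamma^2 .$$

If $|\theta|<1$ and $y_k$ is near its stationary regime, then $P_k\approx\gamma\sqrt{1-\theta^2}$, in agreement with (3). If $|y_k|$ is very large, then $P_k\approx\gamma^2$. Since $\log|y_k|$ moves at the rate $\log|\theta_k|$, the second regime persists long after $\theta_k$ has returned to $(-1,1)$.

Now let $d=2$, with real roots $|\lambda_1|>|\lambda_2|$ and a very large signal. The ratio $x_k=y_k/y_{k-1}$ reveals $\lambda_1$. The noise $v_k$, which would excite the second mode, is far too small to be seen. However, the increments of the ratio satisfy

$$\Delta x_k\approx(\lambda_2/\lambda_1)\,\Delta x_{k-1}+\gamma\,(1,\lambda_1^{-1})\,w_k .$$

This is a stable autoregression driven by the parameter drift, and $\lambda_2$ can be tracked from it. □

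We show that this mechanism is general. The drift excites the signal at the same level at which it blurs the measurements, and the KF makes optimal use of this excitation.

Section II describes the algorithms, and Section III states the results. Section IV gives a deterministic theorem on Riccati equations with nearly degenerate regressors. Section V and the appendices contain the probabilistic analysis.

## II. The Tracking Algorithms

All algorithms have the form

$$\hat\theta_{k+1}=\hat\theta_k+g_k(y_k-\varphi_k^\tau\hat\theta_k),\qquad\hat\theta_0=E\theta_0. \tag{4}$$

The tracking error is $\tilde\theta_k=\theta_k-\hat\theta_k$. The adaptation constant $\mu\in(0,1)$ may depend on $\gamma$.

*Case 1—LMS:* $g_k=\mu\varphi_k$. For normalized LMS, $g_k=\mu\varphi_k/(1+\|\varphi_k\|^2)$.

*Case 2—RLS:* $g_k=G_k^{-1}\varphi_k$, where $G_k=(1-\mu)G_{k-1}+\varphi_k\varphi_k^\tau$ and $G_{-1}>0$ is fixed.

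*Case 3—KF:* $g_k=P_k\varphi_k/(R+\varphi_k^\tau P_k\varphi_k)$, where $P_0=\operatorname{Cov}\theta_0$ and

$$P_k^+=(P_k^{-1}+\varphi_k\varphi_k^\tau/R)^{-1},\qquad P_{k+1}=P_k^++\gamma^2Q. \tag{5}$$

Under the assumptions below, the KF estimate is the conditional mean of $\theta_k$ given $y_0,\dots,y_{k-1}$, and $P_k$ is the conditional covariance [13]. Thus $E[\tilde\theta_k\tilde\theta_k^\tau]=EP_k$ for the KF, and no estimator does better.

## III. The Main Results

### A. The Assumptions

**P1:** $\theta_k=\theta(\gamma^2k)$, where $\theta(\cdot)$ is a Brownian motion with covariance $Q>0$ per unit time. Its initial value is Gaussian with covariance $P_0>0$.

**P2:** The $v_k$ are independent $N(0,R)$ variables, $R>0$, independent of $\theta(\cdot)$. The initial regressor $\varphi_0$ is a fixed vector.

Condition P1 is (2) with Gaussian steps, with all values of $\gamma$ placed on one probability space.

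### B. The Limit Matrix

Let $q$ be the delay operator, $(qy)_k=y_{k-1}$. Identify a vector $z$ with the polynomial $z(q)=\sum_{i\ge1}z^{(i)}q^i$. Write

$$p_\theta(q)=1-\theta(q)=\prod_{i=1}^d(1-\lambda_iq),\qquad\rho(\theta)=\max_i|\lambda_i|.$$

Roots of modulus $\rho(\theta)$ are called *dominant*. We call $\theta\neq0$ *regular* if its dominant roots are one simple real root, or one simple pair $\rho e^{\pm i\alpha}$ with $\alpha/\pi$ irrational. Lebesgue almost every $\theta$ is regular.

The size of the signal will be governed by

$$\Lambda(t)=\max_{0\le s\le t}\int_s^t\log\rho(\theta(u))\,du. \tag{6}$$

A time $t>0$ is *loud* if $\Lambda(t)>0$. It is *quiet* if $\rho(\theta(t))<1$ and the integral in (6) is negative for every $s<t$. Each fixed $t>0$ is almost surely either loud or quiet (Appendix B).

We factor $p_{\theta(t)}=ab$ and choose a number $\varrho$ as follows.

- At a quiet time, $a=1$ and $\varrho=1$.
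- At a loud time, $a$ is the product of the factors $1-\lambda_iq$ over the dominant roots, and $\varrho=\rho(\theta(t))$.

Let $r=\deg a\in\{0,1,2\}$. Let $D$ be the $d\times(d-r)$ matrix of the map $\delta(q)\mapsto a(q)\delta(q)$, and let $V$ be its range. For $\delta\in\mathbb R^{d-r}$, the filter

$$H(q)=\frac{\delta(q/\varrho)}{b(q/\varrho)}=\sum_{i\ge1}H_iq^i \tag{7}$$

is stable. We define a symmetric matrix $S$ through its quadratic form.

*Cases $r=0$ and $r=1$:*

$$\delta^\tau S\delta=\sum_iH_i^2. \tag{8}$$

*Case $r=2$:* For a dominant root $\lambda=\varrho e^{i\alpha}$, put $f=(\lambda^{-1},\dots,\lambda^{-d})^\tau$ and $f_j=\operatorname{Re}(e^{i(\xi+j\alpha)}f)$. Let $K_\xi$ be the symmetric tridiagonal operator on $\ell^2(\mathbb Z)$ with

$$(K_\xi)_{jj}=f_j^\tau Qf_j+f_{j-2}^\tau Qf_{j-2},\qquad (K_\xi)_{j,j+1}=-f_j^\tau Qf_{j-1}.$$

Regarding $H$ as a convolution operator, set

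$$\delta^\tau S\delta=\frac1{2\pi}\int_0^{2\pi}\big(K_\xi^{-1}HK_\xi H^\tau\big)_{00}\,d\xi. \tag{9}$$

The operator $K_\xi$ is the covariance of the sequence $f_j^\tau w_j-f_{j-2}^\tau w_{j-1}$. It is bounded and uniformly positive, as in (14) below. A shift of $j$ amounts to a shift of $\xi$, so the phase average of the $(0,0)$ entry is a trace, that is, it is invariant under cyclic permutation of factors. Hence (9) lies between two positive multiples of (8), and $S>0$ in all cases.

Finally, define

$$\Pi(t)=DXD^\tau,\qquad\text{where }X>0\text{ solves }\;XSX=(D^\tau Q^{-1}D)^{-1}. \tag{10}$$

If $r=d$, put $\Pi(t)=0$. At a quiet time, (10) is the Guo–Ljung formula (3) for the frozen model.

### C. The Results

**Theorem 3.1:** Assume P1 and P2. For every $\nu\ge1$ there are constants $C,\kappa$, independent of $\varphi_0$, such that for all $\gamma\in(0,1]$ and $t\ge1$,

$$E\max_{1/\gamma<k\le t/\gamma^2}\|P_k\|^\nu\le C\,t^\kappa\gamma^\nu .$$

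In particular, the KF satisfies $E\|\tilde\theta_k\|^2\le C\gamma(1+\gamma^2k)^\kappa$ for all $k>1/\gamma$.

**Theorem 3.2:** Assume P1 and P2. Fix $t>0$ and let $n=\lfloor t/\gamma^2\rfloor$. As $\gamma\to0$,

$$\gamma^{-1}P_n\to\Pi(t)\quad\text{in }L^\nu\text{ for every }1\le\nu<\infty .$$

Consequently the KF satisfies $E[\tilde\theta_n\tilde\theta_n^\tau]=\gamma E\Pi(t)+o(\gamma)$. Moreover, on the event that $t$ is loud, $x^\tau P_nx=O_p(\gamma^2)$ uniformly over unit vectors $x$ orthogonal to the space $V$ computed at $\theta_n$.

**Theorem 3.3:** Assume P1 and P2, and let $d\ge2$, $t>0$ and $\varepsilon>0$. For LMS, normalized LMS and RLS, with any choice of $\mu=\mu(\gamma)\in(0,1)$,

$$\max_{t/2\le\gamma^2k\le t}E\|\tilde\theta_k\|^2\ge\gamma^\varepsilon$$

for all sufficiently small $\gamma$.

### D. Discussion

The maximum in Theorem 3.1 includes the instants at which roots cross the unit circle, collide, or exchange dominance.

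Theorem 3.2 shows that the accuracy is not determined by the current coefficients. With positive probability $t$ is loud although $\theta(t)$ is stable. Then $\Pi(t)$ is singular, whereas the solution of (3) is not. At a loud time with a real dominant root, (7) and (8) say that the other roots are tracked as if they belonged to a stable autoregression with roots $\lambda_i/\varrho$.

For example, take $d=2$, $Q=I$ and a loud time with real roots. Then $D=(1,-\lambda_1)^\tau$ and $S=(\lambda_1^2-\lambda_2^2)^{-1}$, so

$$\operatorname{tr}\Pi(t)=\sqrt{(1+\lambda_1^2)(\lambda_1^2-\lambda_2^2)}.$$

As $t\to\infty$, this case has probability tending to one, and the right side tends to infinity in probability. Some growth in $t$ is therefore unavoidable in Theorem 3.1.

Under the conditions of [1], the three algorithms differ only by constant factors. Theorems 3.1 and 3.3 show that here they differ in order.

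## IV. A General Theorem

In this section the regressors are arbitrary deterministic vectors, which may depend on $\gamma$. The proof follows the lower bound and recovery sequence scheme of $\Gamma$-convergence [16].

### A. Notations

For a path $z=(z_0,\dots,z_n)$ in $\mathbb R^d$, put $\omega_j=(z_j-z_{j-1})/\gamma$ and

$$\mathcal E(z)=z_0^\tau P_0^{-1}z_0+\frac1R\sum_{j=0}^n(\varphi_j^\tau z_j)^2+\sum_{j=1}^n\omega_j^\tau Q^{-1}\omega_j .$$

Induction in (5) gives the classical least squares characterization [14]

$$x^\tau(P_n^+)^{-1}x=\min\{\mathcal E(z):z_n=x\}. \tag{11}$$

Hence

$$\gamma^{-1}x^\tau P_n^+x=\max_z\,\{2x^\tau z_n-\gamma\mathcal E(z)\}. \tag{12}$$

Let $\gamma\to0$ along a sequence, with $\gamma n\to\infty$. Put $s_j=\gamma(j-n)$. For $T>0$, let $J=\{j:-T\le s_j\le0\}$, and let $j_0$ be the index preceding $J$. For sequences on $J$, or on $J\cup\{j_0\}$, write $|h|_\gamma^2=\gamma\sum_j\|h_j\|^2$.

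### B. Assumptions

Fix $r\in\{0,1,2\}$, a $d\times(d-r)$ matrix $D$ of full rank with range $V$, and a matrix $S>0$ of order $d-r$. The following conditions are required for every integer $T\geq1$. Bounds and limits are uniform in $j\in J$.

**A1) (Geometry)** If $r=0$, put $\psi_j=\varphi_j/\sqrt R$ and $K=I$. If $r\ge1$, assume that $\varphi_j=N_ju_j$, where:

- $\gamma N_j\to\infty$;
- the $u_j$ are bounded, and their distance from $V^\perp$ tends to zero;
- the Gram determinant of $u_j,\dots,u_{j-r+1}$ is bounded away from zero;
- there are bounded numbers $\beta_{j,1},\beta_{j,2}$, with $\beta_{j,2}=0$ if $r=1$, such that

$$\gamma\psi_j:=u_j+\beta_{j,1}u_{j-1}+\beta_{j,2}u_{j-2}\to0 .$$

In this case put $K=BQB^\tau$, where $Q$ acts on each $\omega_j$ and

$$(B\omega)_j=u_j^\tau\omega_j-\beta_{j,2}u_{j-2}^\tau\omega_{j-1},\qquad j\in J. \tag{13}$$

**A2) (Boundedness)** $|\psi|_\gamma=O(1)$.

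**A3) (Averaging)** For every continuous $\delta:[-T,0]\to\mathbb R^{d-r}$, the sequence $h_j=\psi_j^\tau D\delta(s_j)$ satisfies

$$\gamma\,h^\tau K^{-1}h\to\int_{-T}^0\delta^\tau S\delta\,ds .$$

The matrix $K$ is bounded. It is also uniformly positive, since the Gram condition gives

$$\|B^\tau x\|^2\ge\sum_{j\in J}\|x_ju_j-x_{j+1}\beta_{j+1,2}u_{j-1}\|^2\ge c\|x\|^2\qquad(x_{n+1}=0). \tag{14}$$

### C. The General Theorem

**Theorem 4.1:** Under A1)–A3), $\gamma^{-1}P_n^+\to DXD^\tau$, where $X>0$ solves $XSX=(D^\tau Q^{-1}D)^{-1}$.

*Proof:* After linear changes of coordinates we may assume that $Q=I$, that $D$ has orthonormal columns, and that $S=\operatorname{diag}(\sigma_i^2)$ with $\sigma_i>0$. Let $\pi$ be the orthogonal projection on $V$. For a function $\bar z=D\delta$ on $[-T,0]$, put

$$\mathcal E_T(\bar z)=\int_{-T}^0\big(\|\dot\delta\|^2+\delta^\tau S\delta\big)\,ds .$$

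If $r\ge1$, then for every path the numbers $m_j=u_j^\tau z_j$ satisfy the identity

$$\psi_j^\tau z_{j-1}+(B\omega)_j=\gamma^{-1}(m_j+\beta_{j,1}m_{j-1}+\beta_{j,2}m_{j-2}). \tag{15}$$

*Step 1: Lower bound.* Consider paths with $z_n$ and $\gamma\mathcal E(z)$ bounded. Their linear interpolants in the variable $s$ are bounded in $H^1[-T,0]$. Along a subsequence they converge weakly and uniformly to a function $\bar z$. We claim that $\bar z$ takes values in $V$ and that

$$\liminf\gamma\mathcal E(z)\ge\mathcal E_T(\bar z). \tag{16}$$

For $r=0$, this follows from A2), A3) and weak lower semicontinuity.

Let $r\ge1$. Since $\gamma\sum N_j^2m_j^2$ is bounded and $\gamma N_j\to\infty$, we have $|m/\gamma|_\gamma\to0$ on every window. In particular $m_j\to0$ uniformly, so $\bar z\in V$ by A1).

Put $h_j=\psi_j^\tau\bar z(s_j)$. Because $\pi u_j\to0$, we have $|B\pi\omega|_\gamma\to0$. Thus (15) and A2) give $|B(I-\pi)\omega+h|_\gamma\to0$. By the minimum norm formula and (14),

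$$|(I-\pi)\omega|_\gamma^2\ge\gamma h^\tau K^{-1}h-o(1).$$

Also $\liminf|\pi\omega|_\gamma^2\ge\int\|\dot\delta\|^2ds$. Adding these inequalities and using A3) proves (16).

*Step 2: Recovery.* Let $\bar z$ be a $C^1$ function with values in $V$ that vanishes near $-T$, extended by zero. Write $\bar z_j=\bar z(s_j)$. We construct paths that vanish before $j_0$ and satisfy

$$z_n\to\bar z(0),\qquad\gamma\mathcal E(z)\to\mathcal E_T(\bar z). \tag{17}$$

For $r=0$, take $z_j=\bar z_j$.

For $r\ge1$, let $U_j$ be the span of $u_j,\dots,u_{j-r+1}$, and let $\pi_j$ be the projection on $U_j^\perp$. Then $\pi_j\to\pi$ uniformly. Put

$$h_j=\psi_j^\tau\bar z_j,\qquad\omega^\circ=-B^\tau K^{-1}h .$$

Then $\omega_j^\circ\in U_j$, $B\omega^\circ=-h$ and $|\omega^\circ|_\gamma^2=\gamma h^\tau K^{-1}h$.

For $j\ge j_0$, define $z_j=\pi_j\bar z_j+\eta_j$. Here $\eta_j=0$ if $r=1$. If $r=2$, then $\eta_j\in U_j$ is determined by

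$$u_j^\tau\eta_j=0,\qquad u_{j-1}^\tau\eta_j=\gamma\,u_{j-1}^\tau\omega_j^\circ .$$

Thus $m_j=0$, and the measurement terms of $\mathcal E(z)$ vanish. Moreover $\|\eta_j\|\le C\gamma\|\omega^\circ_j\|=O(\sqrt\gamma)$, so $z_j-\bar z_j\to0$ uniformly.

By (15) and A2), $|B(\omega-\omega^\circ)|_\gamma\to0$. If $r=2$, then $u_{j-1}^\tau(\omega_j-\omega_j^\circ)=0$ by construction. In both cases it follows that $u_j^\tau(\omega_j-\omega^\circ_j)$ tends to zero in $|\cdot|_\gamma$ on $J$. Hence so does $(I-\pi_j)\omega_j-\omega_j^\circ$.

The remaining component is

$$\pi_j\omega_j=\gamma^{-1}\pi_j(\bar z_j-\bar z_{j-1})+\gamma^{-1}\pi_j(\bar z_{j-1}-z_{j-1}).$$

The vector $\bar z_{j-1}-z_{j-1}$ is a combination of $u_{j-1},\dots,u_{j-r}$ with coefficients $o(1)$. Of these vectors only $u_{j-r}$ survives $\pi_j$, and $\pi_ju_{j-r}=\gamma\pi_j\psi_j/\beta_{j,r}$. The Gram condition and $\gamma\psi_j\to0$ keep $\beta_{j,r}$ away from zero. By A2), the second term therefore tends to zero in $|\cdot|_\gamma$. The first term contributes $\int\|\dot\delta\|^2ds+o(1)$.

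It remains to consider the index $j_0$. The matrix $K^{-1}$ is uniformly approximable by polynomials in the tridiagonal matrix $K$, and $h$ vanishes on an initial stretch of growing length. Hence $\gamma\|\omega_{j_0}\|^2\le C\gamma\|\omega^\circ_{j_0}\|^2\to0$. This proves (17).

*Step 3: Conclusion.* If $\gamma^{-1}P_n^+$ were unbounded, (11) would give paths with $\|z_n\|=1$ and $\gamma\mathcal E(z)\to0$. This contradicts Step 1. So the maximizers in (12) have $z_n$ and $\gamma\mathcal E(z)$ bounded.

Steps 1 and 2 now bound every limit point of (12) by the maximum of $2x^\tau\bar z(0)-\mathcal E_T(\bar z)$. The upper bound has $\bar z(-T)$ free, and the lower bound has $\bar z(-T)=0$. These two maxima are

$$\sum_i(D^\tau x)_i^2\,\frac{\coth\sigma_iT}{\sigma_i}\qquad\text{and}\qquad\sum_i(D^\tau x)_i^2\,\frac{\tanh\sigma_iT}{\sigma_i}.$$

Both tend to $x^\tau DS^{-1/2}D^\tau x$ as $T\to\infty$. □

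## V. Analysis of the Basic Algorithms

Let $\mathcal F_k=\sigma\{\theta_j,v_j:j\le k\}$, so that $\varphi_k$ is $\mathcal F_{k-1}$-measurable. The letters $c$ and $C$ denote positive constants that do not depend on $\gamma$.

### A. The KF Algorithm: Proof of Theorem 3.1

Put $\sigma_k=1+\gamma\|\varphi_k\|$. Given $\mathcal F_{k-1}$, the observation $y_k$ is Gaussian with variance

$$R+\gamma^2\varphi_k^\tau Q\varphi_k\ge c\,\sigma_k^2. \tag{18}$$

This leads to a conditional small-ball property, of the kind used for time-invariant systems in [15], for the vectors $\varphi_k/\sigma_k$. The same normalization arises in the likelihood of random coefficient models [12].

**Lemma 5.1:** There is $c>0$ with the following property. Let $M\ge1$, $\epsilon=cM^{-2d^2-d}$, $\gamma\le1$ and $j>d$. Then every deterministic $z$ with $\|z\|\ge1/2$ satisfies

$$P\Big\{|z^\tau\varphi_j|<\epsilon\sigma_j,\ \max_{l<j}\|\theta_l\|\le M\ \Big|\ \mathcal F_{j-d-1}\Big\}\le2^{-8}.$$

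*Proof:* Let $\eta\in(0,1)$ be chosen below, and let $i$ maximize $\eta^i|z^{(i)}|$. Then $|z^{(i)}|\ge c\eta^d$, and $|z^{(l)}|\le\eta|z^{(i)}|$ for $l<i$.

Put $k=j-i$ and condition on $\mathcal F_{k-1}$. For $l\ge k$, let $\hat y_l$ be the forecast obtained by running (1) from $\varphi_k$ with coefficient $\theta_{k-1}$ and no noise.

Outside an event of probability $2^{-9}$, all $\|w_l\|$ and $|v_l|$ with $k\le l<j$ are bounded by a constant. If also $\max_{l<j}\|\theta_l\|\le M$, then $\sigma_l\le CM^d\sigma_k$ for $k\le l\le j$. The forecast errors solve the frozen recursion with input $\varphi_l^\tau(\theta_l-\theta_{k-1})+v_l$, which is at most $C\sigma_l$ in modulus. Hence $|y_l-\hat y_l|\le CM^{2d}\sigma_k$ for $k\le l<j$, and

$$z^\tau\varphi_j=z^{(i)}\big[F+y_k+O(\eta M^{2d}\sigma_k)\big],$$

where $F$ is $\mathcal F_{k-1}$-measurable.

By (18), there is $c_1>0$ such that $|F+y_k|\le2c_1\sigma_k$ has conditional probability at most $2^{-9}$. Take $\eta=cM^{-2d}$ so that the remainder is at most $c_1\sigma_k$. Outside the two exceptional events,

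$$|z^\tau\varphi_j|\ge c\eta^d\sigma_k\ge cM^{-2d^2-d}\sigma_j.\qquad□$$

*Proof of Theorem 3.1:* Since $P_k\le P_0+\gamma^2kQ$, we may assume that $\gamma$ is small. Fix $M$, and let $\epsilon$ be as in Lemma 5.1. Let $N=\lfloor1/\gamma\rfloor$, $n\ge N$ and $m=\lfloor N/d\rfloor-1$. We use the $m$ test times $n,n-d,\dots,n-(m-1)d$.

Suppose that $\|P_n^+\|>\gamma/(c_2\epsilon^2)$, where $c_2$ is a small constant. By (11) there is a path with

$$\|z_n\|=1,\qquad\mathcal E(z)<c_2\epsilon^2/\gamma. \tag{19}$$

By the Schwarz inequality, its total variation on $[n-N,n]$ is at most $C\sqrt{c_2}\,\epsilon$.

We approximate $z$ by a path $z'$ on the cubic lattice of mesh $\epsilon\gamma/(4\sqrt d)$. Start at the lattice point nearest to $z_n$ and move backward in time. Reset $z'$ to the nearest lattice point whenever $z$ has moved more than $\epsilon\gamma/4$ since the last reset. Then

$$\|z_j-z_j'\|\le\epsilon\gamma/2,\qquad\|z'_j\|\ge1/2 .$$

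The variation of $z'$ is at most twice that of $z$. So $z'$ makes at most $m'=\lfloor C\sqrt{c_2}\,m\rfloor$ lattice steps. For small $c_2$, the number of possible sequences of values of $z'$ at the test times is therefore at most

$$\Big(\frac C{\epsilon\gamma}\Big)^d\binom{m+m'}{m'}(2d+1)^{m'}\le\Big(\frac C{\epsilon\gamma}\Big)^d4^m .$$

For any one such sequence, the probability that the event in Lemma 5.1 occurs at half or more of the test times is at most $2^m2^{-4m}$. Suppose that this happens for no sequence, and that $\max_{l\le n}\|\theta_l\|\le M$. Then at half of the test times,

$$|z_j^\tau\varphi_j|\ge\epsilon\sigma_j-\epsilon\gamma\|\varphi_j\|/2\ge\epsilon .$$

Thus $\mathcal E(z)\ge m\epsilon^2/(2R)$, which contradicts (19) when $c_2$ is small.

Let $M^*=1+\max_{s\le t}\|\theta(s)\|$. Let $\Omega_M$ be the event that $M^*\le M$ and that $\|P_n^+\|>\gamma/(c_2\epsilon^2)$ for some $n\in[N,t/\gamma^2]$. We have shown that

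$$P(\Omega_M)\le t\gamma^{-2}\Big(\frac{C}{\epsilon\gamma}\Big)^d\,2^{-m}.$$

Let $M$ run over the powers of two. Outside $\bigcup_M(\Omega_M\cap\{M^*>M/2\})$, all these matrices $P_n^+$ have norm at most $C\gamma(M^*)^{4d^2+2d}$. The union has probability at most

$$\sum_MP(\Omega_M)^{1/2}P(M^*>M/2)^{1/2}\le Ct^\kappa\gamma^\nu,$$

because $M^*/\sqrt t$ has Gaussian tails and $2^{-m/2}$ decays faster than any power of $\gamma$. On the union we use $\|P_k\|\le Ct$. Since $P_{n+1}=P_n^++\gamma^2Q$, the theorem follows. □

### B. Size and Direction of the Regressors

Put $\ell=\log(1/\gamma)$. From now on, statements hold outside events whose probability tends to zero, and constants may depend on the path $\theta(\cdot)$. In particular, $\|w_k\|,|v_k|\le\ell$ on every horizon of order $\gamma^{-2}$.

Write (1) as $\varphi_{k+1}=A(\theta_k)\varphi_k+e_1v_k$, where $A(\theta)$ is the companion matrix and $e_1$ is the first unit vector.

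**Lemma 5.2:** For every $t$, in probability as $\gamma\to0$,

$$\max_{k\le t/\gamma^2}\big|\gamma^2\log(1+\|\varphi_k\|)-\Lambda(\gamma^2k)\big|\to0 .$$

The proof is given in Appendix A.

Near a regular point, let $U(\theta)$ be the invariant subspace of $A(\theta)$ belonging to the dominant roots. It is spanned by the real and imaginary parts of $f=(\lambda^{-1},\dots,\lambda^{-d})^\tau$. It is thus the orthogonal complement of the space $V$ of the loud case.

**Lemma 5.3:** Let $t$ be loud and $\theta(t)$ regular. There are $t_0>0$ and $\eta\in(0,1)$ such that, whenever $|\gamma^2j-t|\le t_0$,

$$\|\varphi_j\|\ge e^{c/\gamma^2},\qquad\operatorname{dist}(\varphi_j,U(\theta_j))\le C\gamma W_j\|\varphi_j\|,$$

where $W_j=\sum_{i=0}^{j-1}\eta^i(1+\|w_{j-i}\|)$.

*Proof:* Choose $\rho_2<\rho_1<\rho(\theta(t))$ with $\rho_2>0$ larger than the moduli of the nondominant roots. There is a norm such that, for $\theta$ near $\theta(t)$, the matrix $A(\theta)$ multiplies lengths by at least $\rho_1$ on $U(\theta)$, and by at most $\rho_2$ on the complementary invariant subspace.

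Take $t_0$ so small that this applies, and $\Lambda>0$, on $[t-3t_0,t+t_0]$. Lemma 5.2 gives the first assertion on this interval.

Let $X_j$ and $Y_j$ be the lengths of the dominant and nondominant components of $\varphi_j$ at $\theta_j$. The spectral projections are smooth in $\theta$, and $|v_j|\le\gamma\|\varphi_j\|$. So, with $\epsilon_j=C\gamma(1+\|w_{j+1}\|)$,

$$X_{j+1}\ge\rho_1X_j-\epsilon_j(X_j+Y_j),\qquad Y_{j+1}\le\rho_2Y_j+\epsilon_j(X_j+Y_j).$$

Suppose that $Y_j>X_j$ throughout $t-3t_0\le\gamma^2j\le t-2t_0$. Then $\log\|\varphi_j\|$ has average increment at most $\log\rho_2+o(1)$ there. This contradicts Lemma 5.2, since $\Lambda'=\log\rho\ge\log\rho_1$ on that interval.

So $Y_j\le X_j$ at some such $j$. From then on,

$$Y_{j+1}/X_{j+1}\le(\rho_2/\rho_1)\,Y_j/X_j+C\epsilon_j .$$

Iteration gives the second assertion with $\eta=\rho_2/\rho_1$. □

### C. The KF Algorithm: Proof of Theorem 3.2

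We verify A1)–A3) in probability, for any endpoint $n=t/\gamma^2+O(1)$. By A2) and (14), it is enough to check A3) for a countable dense set of functions $\delta$. Every sequence $\gamma\to0$ then has a subsequence along which Theorem 4.1 applies almost surely. This gives $\gamma^{-1}P_n\to\Pi(t)$ in probability, and Theorem 3.1 upgrades the convergence to $L^\nu$.

We may restrict $\theta(t)$ to a small ball in which the dominant roots keep their type and stay separated from the others. For $|j-n|\le2\ell/\gamma$, Hölder continuity gives $\theta_j-\theta(t)=O(\gamma^{2/5})$. In Steps 1–3, every $o(1)$ is bounded by a positive power of $\gamma$ and so absorbs powers of $\ell$.

*Step 1: Quiet times.* The function $\int_0^s\log\rho(\theta(u))\,du$ has a strict minimum over $[0,t]$ at $t$, and it decreases near $t$. Hence $\Lambda=0$ near $t$.

By Lemma 5.2, $\log(1+\|\varphi_j\|)=o(\gamma^{-2})$ when $\gamma^2j$ is a fixed time slightly before $t$. After that time the matrices $A(\theta_j)$ contract uniformly in a common norm. Thus $\varphi_j=O(\ell)$ on every window $J$, and $b(q)y_j=v_j+o(1)$. Therefore

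$$h_j=\sum_{1\le i\le1/\gamma}H_i(s_j)\,\zeta_{j-i}+o(1), \tag{20}$$

where $\zeta_j=v_j/\sqrt R$, and $H_i(s)$ is given by (7) with $\delta=\delta(s)$. Conditions A2) and A3), with $S$ as in (8), now follow from the law of large numbers for moving averages.

*Step 2: Geometry at loud times.* Let $\theta_*$ be the parameter at time $n-\lceil\ell/\gamma\rceil$. Let $l_*$ be the left eigenvector of $A(\theta_*)$ for its dominant root, scaled so that $l_*^\tau f=r$ at $\theta_*$. Define $N_j\ge0$ and the phase $\xi_j$ by

$$l_*^\tau\varphi_j=N_je^{i\xi_j}.$$

On the windows, $\xi_j$ is $\mathcal F_{j-1}$-measurable. Lemma 5.3 and the state equation give

$$u_j=\varphi_j/N_j=\operatorname{Re}(e^{i\xi_j}f)+o(1),\qquad\frac{N_{j+1}}{N_j}=\varrho+o(1),\qquad e^{i(\xi_{j+1}-\xi_j)}=\frac{\lambda}{\varrho}+o(1). \tag{21}$$

Let $p_j=a_jb_j$ be the factorization at $\theta_j$, and write $a_j(q)=1+a_{j,1}q+a_{j,2}q^2$. An expression such as $(a_jy)_k$ means that the fixed polynomial $a_j(q)$ is applied to $y$ at time $k$.

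Put $\beta_{j,i}=a_{j,i}N_{j-i}/N_j$. The components of $\gamma N_j\psi_j$ are then $(a_jy)_{j-i}$, $1\le i\le d$. If $d>r$, then $(a_jy)_k$ is the inner product of $\varphi_{k+1}$ with a bounded vector orthogonal to $U(\theta_j)$, so Lemma 5.3 applies to it. If $d=r$, then $a_j=p_j$, and we use the identity

$$(p_jy)_k=v_k+\varphi_k^\tau(\theta_k-\theta_j), \tag{22}$$

which holds for every $d$. In either case,

$$\|\psi_j\|\le CW_j,\qquad(a_jy)_k=O(\gamma\ell N_j)\quad\text{for }|k-j|=O(1). \tag{23}$$

Now A1) follows from (21) and (23). Also $|W|_\gamma$ is bounded, by Young's inequality and the law of large numbers for $\|w_j\|^2$. This gives A2).

*Step 3: The stable subsystem.* Put $\chi_j=(a_j^2y)_j/(\gamma N_j)$, which is $O(\ell)$. Since $a_j^2-a_k^2=(a_j-a_k)(a_j+a_k)$, (23) gives

$$(a_j^2y)_k=\gamma N_k\chi_k+O(\gamma^2\ell^2N_j)\quad\text{for }|k-j|=O(1). \tag{24}$$

By (22) and the definition of $\psi_j$,

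$$\begin{aligned}(b_ja_j^2y)_j=(a_jp_jy)_j&=-\gamma a_{j,1}\varphi_{j-1}^\tau w_j-\gamma a_{j,2}\varphi_{j-2}^\tau(w_j+w_{j-1})+O(\ell)\\&=\gamma N_j\big[(Bw)_j-\gamma\psi_j^\tau w_j\big]+O(\ell).\end{aligned}$$

Dividing by $\gamma N_j$ and using (21) and (24), we obtain the stable autoregression

$$b(q/\varrho)\,\chi_j=(Bw)_j+o(1).$$

In the same way,

$$h_j=\frac{(\delta\,a\,a_jy)_j}{\gamma N_j}=\delta(q/\varrho)\,\chi_j+o(1),\qquad\delta=\delta(s_j).$$

Thus (20) holds again, now with $\zeta=Bw$.

*Step 4: Averaging.* Fix $\epsilon>0$. Truncate the sum (20) so that the coefficient tails are at most $\epsilon$. Replace $K^{-1}$ by a polynomial in $K$ that is $\epsilon$-close in norm. These replacements change $\gamma h^\tau K^{-1}h$ by $O(\epsilon)$. The same replacements change (8) and (9) by $O(\epsilon)$.

What remains is a banded quadratic form in $w$. By (21), and since $\beta_{j,2}\to1$ when $r=2$, it equals

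$$\gamma\sum_{j\in J}\sum_{m=0}^{m_0}w_j^\tau\,\Gamma_m(s_j,\xi_j)\,w_{j+m}+o(1)$$

for a finite $m_0$ and continuous matrix functions $\Gamma_m$. The ends of the window contribute only $O(\gamma\ell^2)$.

The $\Gamma_m$ depend continuously on $\theta(t)$, which we replace by $\theta_*$. Then $\Gamma_m(s_j,\xi_j)$ is bounded and $\mathcal F_{j-1}$-measurable. For each $m\geq1$ the terms are martingale differences with bounded variances. So are the terms with $m=0$ after centering. The sum is therefore

$$\gamma\sum_{j\in J}\operatorname{tr}[Q\,\Gamma_0(s_j,\xi_j)]+o_p(1).$$

If $r=1$, then $K=(f^\tau Qf)I+o(1)$, and $\zeta_j=\pm f^\tau w_j+o(1)$. The trace equals $\sum_iH_i(s_j)^2+O(\epsilon)$, as (8) requires.

If $r=2$, the phases equidistribute. Indeed, for continuous $g$ and an integer $m\ne0$, (21) gives

$$(1-e^{im\alpha})\,\gamma\sum_{j\in J}g(s_j)e^{im\xi_j}\to0,$$

and $e^{im\alpha}\ne1$ by regularity. We may thus average over $\xi$. Let $B_\xi$ be (13) on $\mathbb Z$ with $u_j=f_j$ and $\beta_{j,2}=1$. Up to $O(\epsilon)$, the average is that of

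$$\operatorname{tr}\big(QB_\xi^\tau H^\tau K_\xi^{-1}HB_\xi\big)_{00}.$$

Since $B_\xi QB_\xi^\tau=K_\xi$, cyclic permutation turns this into (9). Letting $\epsilon\to0$ proves A3).

*Step 5: The dominant directions.* By (5), $\varphi_j^\tau P_j^+\varphi_j\le R$ and $P_n\le P_j^++(n-j)\gamma^2Q$ for $j<n$. Hence $u_j^\tau P_nu_j=O(\gamma^2)$ for $n-r\le j<n$. By Lemma 5.3, a unit vector in $U(\theta_n)$ is a bounded combination of these $u_j$, plus a vector of length $O(\gamma\ell)$. Since $\|P_n\|=O_p(\gamma)$, the last assertion of the theorem follows. □

### D. LMS and RLS: Proof of Theorem 3.3

We may assume $\varepsilon<1$. Suppose that, along a sequence $\gamma\to0$,

$$E\|\tilde\theta_k\|^2\le\gamma^\varepsilon\quad\text{for }t/2\le\gamma^2k\le t. \tag{25}$$

Let $n=\lfloor t/\gamma^2\rfloor-1$. The gain $g_n$ is $\mathcal F_{n-1}$-measurable. Taking conditional variances in (4) and using (18), we get

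$$\gamma^2E\big[\|g_n\|^2\|\varphi_n\|^2\big]\le C\gamma^\varepsilon .$$

Hence, with probability tending to one,

$$\|g_n\|\,\|\varphi_n\|\le\gamma^{\varepsilon/4-1}. \tag{26}$$

Let $\mathcal B$ be a small ball about $(2,0,\dots,0)^\tau$, in which the dominant root $\lambda(\theta)$ is real and lies in $(1.9,2.1)$. The event $\mathcal A=\{\theta(s)\in\mathcal B\text{ for all }s\le t\}$ has positive probability. On $\mathcal A$, the function $\Lambda$ is strictly increasing, and the proof of Lemma 5.3 applies on all of $[t/3,t]$. So on $\mathcal A$,

$$|y_k/y_{k-1}-\lambda(\theta_k)|\le C\gamma\ell\quad\text{for }t/3\le\gamma^2k\le t. \tag{27}$$

*RLS:* Put

$$x_j=\frac{y_{j-1}}{y_{j-2}},\qquad u_j=\frac{\varphi_j}{y_{j-2}},\qquad c_j=y_{n-2}\,u_j^\tau g_n,\qquad\varpi_j=(1-\mu)^{n-j}\frac{y_{j-2}^2}{y_{n-2}^2}.$$

By (26) and Lemma 5.2, the equation $G_ng_n=\varphi_n$ becomes, on $\mathcal A$,

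$$\sum_{t/(2\gamma^2)\le j\le n}\varpi_jc_ju_j=u_n+(1-\mu)\,O(e^{-c/\gamma^2}). \tag{28}$$

By (27), $\varpi_{n-1}\ge(1-\mu)/5$, and $\varpi_j\le(1-\mu)3^{j-n}$ for $j<n$. Also $u_j-u_n=O((n-j)\gamma\ell)$, so $c_j-c_n=O((n-j)\gamma^{\varepsilon/4}\ell)$.

The second component of (28) now gives $c_n\ge1/2$. Subtracting $x_n$ times the second component from the first gives

$$\left|x_n-\frac{\sum_{j<n}\varpi_jx_j}{\sum_{j<n}\varpi_j}\right|\le C\gamma^{1+\varepsilon/4}\ell^2,$$

where the sums start as in (28). The weighted mean is $\mathcal F_{n-2}$-measurable. Given $\mathcal F_{n-2}$, the variable $x_n$ is Gaussian with standard deviation at least $c\gamma$, by (18). The displayed event thus has probability tending to zero, contradicting $P(\mathcal A)>0$.

*LMS and normalized LMS:* Write $g_k=\kappa_k\varphi_k/\|\varphi_k\|^2$. For normalized LMS, $0\le\kappa_k\le1$. For LMS, the same holds on $\mathcal A$ for $\gamma^2k\le3t/4$, by (26) and Lemma 5.2.

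Put $\Delta=\gamma^{\varepsilon/2}$, $n_1=\lfloor3t/(4\gamma^2)\rfloor$ and $n_0=n_1-\lfloor\Delta/\gamma^2\rfloor$. Extend $\lambda$ from $\mathcal B$ to a smooth function of compact support, and put

$$z_k=(1,-\lambda(\theta_k),0,\dots,0)^\tau .$$

Let $n_*$ be the first $k\ge n_0$ at which one of the conditions

$$\kappa_k\le1,\qquad\|\varphi_k\|\ge\gamma^{-2},\qquad|z_k^\tau\varphi_k|\le\gamma\ell^2\|\varphi_k\|$$

fails. By (27), $\liminf P(n_*>n_1)\ge P(\mathcal A)$.

With $m_k=g_k\varphi_k^\tau\tilde\theta_k$, the error equation is

$$\tilde\theta_{k+1}=\tilde\theta_k-m_k-g_kv_k+\gamma w_{k+1}.$$

Before $n_*$ we have $\|g_k\|\le\gamma^2$ and $\|\tilde\theta_k-m_k\|^2\le\|\tilde\theta_k\|^2-\|m_k\|^2$. Together with (25), this gives

$$E\|\tilde\theta_{k\wedge n_*}\|^2+E\sum_{n_0\le j<k\wedge n_*}\|m_j\|^2\le C\Delta,\qquad n_0\le k\le n_1. \tag{29}$$

The increment of $z_k^\tau\tilde\theta_k$ is

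$$\gamma z_k^\tau w_{k+1}-z_k^\tau(m_k+g_kv_k)+(z_{k+1}-z_k)^\tau\tilde\theta_{k+1}.$$

Sum this over $n_0\le k<n_1\wedge n_*$.

- The first sum differs from $z_{n_0}^\tau(\theta_{n_1\wedge n_*}-\theta_{n_0})$ by a martingale of variance $O(\Delta^2)$.
- The second sum is $O_p(\Delta\ell^2)$, by the bound $|z_k^\tau m_k|\le\gamma\ell^2\|m_k\|$, the Schwarz inequality and (29).
- In the third sum, expand $z_{k+1}-z_k$ to first order in $\gamma w_{k+1}$. By (29), the result is a martingale of variance $O(\Delta^2)$ plus a remainder of mean modulus $O(\Delta)$.

By (25), $z_k^\tau\tilde\theta_k=O_p(\Delta)$ at $k=n_0$ and $k=n_1$. Hence $z_{n_0}^\tau(\theta_{n_1}-\theta_{n_0})=O_p(\Delta\ell^2)$ on $\{n_*>n_1\}$. But this variable is conditionally Gaussian with standard deviation at least $c\sqrt\Delta$. So $P(n_*>n_1)\to0$, a contradiction. □

## VI. Conclusions

For Gaussian autoregressions with Gaussian random walk coefficients, on horizons of order $\gamma^{-2}$, we have obtained the following.

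- After its transient, the correctly tuned KF has mean square error $O(\gamma)$ with no stability, mixing or excitation hypothesis.
- Its limiting covariance is given by (10). This is the formula of [1] at quiet times and a reduced Riccati equation at loud times.
- For $d\ge2$, no choice of $\mu$ gives LMS, normalized LMS or RLS a polynomial error rate.

Theorem 3.2 concerns fixed times and gives no rate of convergence. At the random instants where the phase changes we have only the bound of Theorem 3.1. Non-Gaussian noises, mistuned Kalman filters and RLS applied to normalized data are not treated.

## Appendix A: Proof of Lemma 5.2

Put $L_k=\log(1+\|\varphi_k\|)$, $A_k=A(\theta_k)$, $\rho_k=\rho(\theta_k)$ and $N=\lceil\ell^2\rceil$.

We first exclude cancellations. Condition on all $\theta_j$ and $v_j$ with $j\ne k$. For small $\gamma$, the vector $\theta_k$ is then Gaussian with covariance at least $\gamma^2Q/2$. So $y_k$ is Gaussian with standard deviation at least $c\gamma(1+\|\varphi_k\|)$.

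The vector $\varphi_{k+i}$ is an affine function of $y_k$, with slope $A_{k+i-1}\cdots A_{k+1}e_1$. Therefore

$$\|\varphi_{k+i}\|\ge\gamma^5(1+\|\varphi_k\|)\,\|A_{k+i-1}\cdots A_{k+1}e_1\| \tag{A.1}$$

fails with probability $O(\gamma^4)$. We may thus assume (A.1) for all $k\le t/\gamma^2$ and $i\in\{1,N\}$. The case $i=1$ and the state equation give $|L_{k+1}-L_k|=O(\ell)$.

Divide time into blocks of length $N$. Call the block starting at $k$ *good* if $\rho_k\ge\ell^{-2}$. For a good block, Schur triangularization gives

$$\|A_k^i\|\le\sum_{m<d}\binom imC^m\rho_k^{i-m}\le G\rho_k^i,\qquad i\le N,\quad G=O(\ell^{4d}).$$

Within the block, $\|A_j-A_k\|\le N\gamma\ell$. Expanding a product of $i$ consecutive matrices of the block shows that it differs from $A_k^i$ by at most

$$G\rho_k^i\big[(1+GN\gamma\ell/\rho_k)^i-1\big]=o(1)\,\rho_k^i. \tag{A.2}$$

For a dominant root $\lambda$, the coefficients of $p_{\theta_k}(q)/(1-\lambda q)$ form a bounded left eigenvector of $A_k$ with first entry one. Hence $\|A_k^ie_1\|\ge c\rho_k^i$.

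It follows that on a good block

$$L_{k+N}=\max\{L_k+N\log\rho_k,\,0\}+O(\ell). \tag{A.3}$$

The lower bound comes from (A.1) and (A.2). The upper bound comes from (A.2), the state equation and $|v_j|\le\ell$. On any other block, (A.3) holds with error $O(N\ell)+N|\log\rho_k|$.

Now $|\theta_k^{(d)}|\le\rho_k^d$, and $\theta_k^{(d)}$ has a uniformly bounded density. So a block fails to be good with probability $O(\ell^{-2})$, and $E\log^2\rho_k$ is bounded. The recursion (A.3) is 1-Lipschitz in $L_k$, so the errors at most add. Their total, multiplied by $\gamma^2$, is $O_p(1/\ell)$.

Without errors, the solution of (A.3) is, up to $L_0$, the maximum over starting blocks of the partial sums of $N\log\rho_k$. The process $\log\rho(\theta(s))$ is continuous in probability and bounded in $L^2$, hence continuous in $L^1$. Its Riemann sums therefore converge to the integrals in (6), uniformly in probability. Finally, $\gamma^2L_k$ varies by $O(\gamma^2N\ell)$ within a block. □

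## Appendix B: A Fixed Time Is Loud or Quiet

Almost surely $\theta(t)$ is regular and $\rho(\theta(t))\ne1$. If $\rho(\theta(t))>1$, then $t$ is loud. If $\rho(\theta(t))<1$ and $t$ is neither loud nor quiet, the maximum in (6) is zero and is attained before $t$. Then

$$\Lambda(s)+\int_s^t\log\rho(\theta(u))\,du=0 \tag{B.1}$$

for all $s<t$ close to $t$.

Near a regular point, $\rho$ is smooth. Its gradient is nonzero, because replacing each $\theta^{(i)}$ by $c^i\theta^{(i)}$ multiplies $\rho$ by $c$. So (B.1) holds for some rational $s$ such that the path on $[s,t]$ lies in a rational ball on which one derivative $\partial\rho/\partial\theta^{(i)}$ does not vanish.

Fix $s$, the ball and $i$. Condition on the path up to $s$, on the Brownian bridge over $[s,t]$, and on all components of $\theta(t)-\theta(s)$ except the $i$th. That component is a nondegenerate Gaussian variable. The values that keep the path in the ball form an interval, and on this interval the left side of (B.1) is strictly monotone. The event therefore has probability zero. There are countably many choices of $s$, the ball and $i$, which completes the proof. □
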